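# ON THE OPTIMAL SIZE OF CATASTROPHICALLY FORGETTING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recurrent networks of saturated-linear neurons in which every neuron, at every step, is independently reset to zero with probability $\delta$. Apart from these resets, arithmetic is exact. Siegelmann observed that such a network of $N$ neurons loses all its information after about $\delta^{-N}$ steps, when its neurons happen to forget together.

We prove that this bound has the right exponent. For every fixed $\delta<1$, any fixed reliable network can be simulated for $T$ steps by $(1+o(1))\log_{1/\delta}T$ forgetting neurons, with constant slowdown and vanishing error. The input is read only once, and the weights may depend on the size of the network. The constant $1$ is optimal.

Analog values are necessary to attain it. For every $\epsilon>0$ there is a regular language for which networks with integer weights need $4-\epsilon$ times as many neurons as networks with rational weights.

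## 1 Introduction

A *catastrophic forgetting network* is a finite analog recurrent network in which each neuron may lose its activation value at any time. The model was introduced by Siegelmann [Sie, Section 4]. A fixed network of this kind cannot compute for long, since all $N$ neurons forget simultaneously with probability $\delta^N$ per step. Two remedies are proposed there. One lets $\delta$ decrease with the computation time $T$, and its proof uses $\delta=O(1/T)$ [Sie, Proposition 4.5]. The other lets the network grow with $T$, at an unspecified rate [Sie, Proposition 4.6].

We determine how far these two propositions can be improved. One would expect the bound $\delta^{-N}$ to be far too generous. In the usual fault-tolerant designs, each variable and each stage of error correction has its own bundle of neurons, and the loss of one bundle is fatal. To approach $\delta^{-N}$, a network must survive the simultaneous loss of 99% of its neurons. The loss may include all of its error-correcting machinery, while the input keeps arriving. We show that this is possible.

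### 1.1 Main Results

Our results are the following.

1. Fix a reliable network, $\epsilon>0$ and $\delta_0<1$. For all large $N$, a forgetting network of $N$ neurons simulates it for $\delta^{-(1-\epsilon)N}$ steps with high probability, for every $\delta\le\delta_0$ (Theorem 2).

2. Consequently, size $(1+o(1))\log_{1/\delta}T$ suffices at any fixed error rate. For any sufficiently large fixed size $N$, an error rate of order $T^{-1/((1-\epsilon)N)}$ suffices (Corollary 3.3).

3. Let $L$ be a language that is not definite and is recognized by a reliable network in time $n^{1+o(1)}$. For fixed $\delta$, the least size needed on words of length at most $n$, divided by $\log_{1/\delta}n$, has upper limit exactly $1$ (Theorem 3).

4. For suitable regular languages, integer weights need almost four times as many neurons (Theorem 1).

| Weights | Size divided by $\log_{1/\delta}n$, as $n\to\infty$ |
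|---|---|
| $\mathbb Z$ | at least $4-\epsilon$ |
| $\mathbb Q$ | $1$ |
| $\mathbb R$ | $1$ |

Table 1: The Size of Forgetting Networks for the Language of Theorem 1

The simulation puts almost all neurons into a few linear *registers*. A register does not correct its faults. It records them, together with the input, in a form that can later be undone exactly. The undoing is left to a *processor* of $o(N)$ neurons. The processor is wiped out many times during the computation, but it falls silent rather than produce a wrong value, and it restarts itself from the registers.

### 1.2 Previous Work: Computing with Unreliable Devices

Redundancy by bundles is due to von Neumann [vN56]; see [Pip90] for the subsequent theory of logarithmic redundancy in Boolean circuits. Hadjicostis and Verghese [HV99] use linear codes to protect linear finite state machines. Under continuous noise, finite analog networks recognize only regular or only definite languages, depending on the noise [MO98, MS99].

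The closest analog construction known to us is that of Zlokapa et al. [ZTM+22]. They protect rectified-linear neurons against resets by concatenated medians. The overhead is polylogarithmic, and the reset probability must lie below a threshold, which they estimate at 3.7%. For quantum circuits, a lower bound of order $\log T$ on the width is proved in [FMS22]. Bounds tight up to constant factors for quantum memories under erasures appear in [BHT26]. We know of no earlier determination of the leading constant for forgetting networks.

We borrow several ideas. These are the Cantor encoding of stacks [SS95], Vandermonde erasure coding [RS60], and the pairing of a fail-stop processor with replicated stable storage [LS79, SS83]. Lemma 3.1 is Siegelmann's argument in quantitative form. Lemma 3.2 is a weak form of the Plotkin bound for the Z-channel; see [PZ21] for the sharp form.

### 1.3 Paper Organization

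Section 2 defines the model. Section 3 proves the lower bounds and states the simulation theorem. Section 4 builds the components of the simulation, and Section 5 proves the theorem. Section 6 contains comments and open problems.

## 2 Forgetting Networks: Definitions

Let $\sigma(x)=\min(1,\max(0,x))$. A binary word of length $n$ is presented once, at times $1,\dots,n$, on a data line $D$. A validation line $V$ equals $1$ at these times. Afterwards both lines are $0$.

**Definition 2.1** A *forgetting network* of size $N$ and error rate $\delta\in(0,1)$ starts from $x(1)=0$ and evolves by

$$x_i(t+1)=\begin{cases}\sigma\Big(\sum_{j}a_{ij}x_j(t)+b_iD(t)+b_i'V(t)+c_i\Big)&\text{with probability }1-\delta,\\[2pt] 0&\text{with probability }\delta.\end{cases}$$

All choices are independent. In the second case neuron $i$ *forgets* at time $t+1$, and in the first it *survives*.

Two neurons are named YES and NO. The *answer* is read at the first time $t\ge n+2$ at which one of them equals $1$. It counts as an error if both do, or if there is no such time. We use this pair in place of the output data and validation neurons of [Sie], because a forgetting data neuron would by itself cause error $\delta$. We do not require the zero state to be an equilibrium.

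A *reliable network* is defined in the same way with $\delta=0$. As in [Sie], its output neurons are required to take only the values $0$ and $1$.

**Definition 2.2** Fix $\delta$, and let $\mathbb A$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. Then $\mathrm{size}^{\mathbb A}_L(n)$ is the least size of a forgetting network with weights in $\mathbb A$ that decides membership in $L$, with probability at least $2/3$, on each word of length at most $n$.

A language is *definite* if, for some $k$, membership of words of length at least $k$ depends only on their last $k$ letters.

## 3 The Size of Forgetting Networks

**Lemma 3.1** Let $a$ be a letter and $v$ a word of length $n-1$, and suppose exactly one of $av$ and $v$ lies in $L$. A forgetting network of size $N$ that is correct on both with probability at least $2/3$ satisfies $(n-1)\delta^N\le\ln3$.

*Proof.* Run the network on both words, with the same faults at corresponding positions of $v$ and afterwards. If all neurons forget together while $v$ is read, the two computations agree from then on. Hence $1/3\le(1-\delta^N)^{n-1}$. ∎

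### 3.1 Integer Networks

With integer weights, all states lie in $\{0,1\}^N$. We identify them with sets of neurons.

**Lemma 3.2** Let $g\ge2$. Any list of $g^2$ subsets of $\{1,\dots,N\}$ has two entries $X,X'$ with $|X\setminus X'|,\,|X'\setminus X|\le(\frac14+\frac1g)N$.

*Proof.* Some $g$ entries have cardinalities within $N/g$ of one another. Each element separates at most $g^2/4$ pairs of these entries. Some pair therefore has symmetric difference at most $Ng/(2g-2)$. Each of its two differences has size at most $Ng/(4g-4)+N/(2g)\le(\frac14+\frac1g)N$. ∎

Let $L_k$ be the regular language of words $\alpha v\beta$ with $|\alpha|=|\beta|=k$ and $\langle\alpha,\beta\rangle=\sum_i\alpha_i\beta_i$ odd.

**Theorem 1** *For every $\epsilon>0$ there is $k$ such that, for every fixed $\delta\in(0,1)$ and all large $n$,*
$$\mathrm{size}^{\mathbb Z}_{L_k}(n)\ge(4-\epsilon)\log_{1/\delta}n .$$

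*Proof.* Choose $g\ge 2$ with $(\frac14+\frac1g)^{-1}>4-\epsilon$, and $k$ with $2^k\ge100g^2$. Consider an integer network of size $N$ and put $q=\delta^{(1/4+1/g)N}$. It suffices to show that the network fails if $n-2k\ge100\cdot2^k/q$.

Run $2^k$ copies of the network, one on each word $\alpha0^{n-2k}\beta$. The suffix $\beta$ is common to all copies and uniformly random. Once the prefixes have been read, copies in equal states form a *cluster*, and we give them equal faults.

Suppose at least $g^2$ clusters remain while the zeros are being read. Apply Lemma 3.2 to their next states before faults, obtaining $X$ and $X'$. Give these two clusters equal faults on $X\cap X'$. With probability at least $q$, all of $X\setminus X'$ forgets in the first cluster. The same holds for $X'\setminus X$ in the second. Couple these two events maximally. The clusters then merge with probability at least $q$, and each copy retains its correct distribution.

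The expected time until fewer than $g^2$ clusters remain is at most $2^k/q$. By Markov's inequality, this happens before $\beta$ is read with probability at least $0.99$. The clusters at that moment are independent of $\beta$.

All members of a cluster $A$ give the same answer. The number of correct ones is therefore at most
$$\tfrac12\Big(|A|+\Big|\sum_{\alpha\in A}(-1)^{\langle\alpha,\beta\rangle}\Big|\Big).$$
By orthogonality, the mean of this over $\beta$ is at most $\frac12(|A|+\sqrt{|A|})$. Summing over fewer than $g^2$ clusters gives at most $\frac12(2^k+g2^{k/2})\le0.55\cdot2^k$. The average success probability is thus at most $0.56<2/3$. ∎

### 3.2 Rational and Real Networks

**Theorem 2** *Let $\mathcal N$ be a reliable network, $0<\epsilon<1$ and $0<\delta_0<1$. There are constants $C,N_0$ such that for every $N\ge N_0$ there is a forgetting network $\mathcal N_N$ of size $N$ with the following property. If $\delta\le\delta_0$, and $\mathcal N$ answers on an input by time $T$, then $\mathcal N_N$ gives the same answer by time $CT+2^{N^{0.6}}$, except with probability at most*
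$$\delta^{\sqrt N}+T\,\delta^{(1-\epsilon)N}.$$
*The weights of $\mathcal N_N$ do not depend on $\delta$ or $T$, and they are rational if those of $\mathcal N$ are.*

The proof occupies Sections 4 and 5. Substituting the parameters gives the improved forms of the two propositions of [Sie].

**Corollary 3.3** Fix $\mathcal N$ and $0<\epsilon<1$. Computations of $\mathcal N$ of length $T$ can be simulated in time $O(T)$ in either of the following ways.

1. For fixed $\delta<1$, use $\lceil(1+\epsilon)\log_{1/\delta}T\rceil$ neurons. The error tends to $0$ as $T\to\infty$.
2. For fixed, sufficiently large $N$, use one network of size $N$ with $\delta\le\min\{\frac12,(10T)^{-1/((1-\epsilon)N)}\}$. The error is at most $1/3$.

Lemma 3.1, applied to parity, shows that $\epsilon$ cannot be made negative in either statement.

**Theorem 3** *Fix $\delta\in(0,1)$, and let $\mathbb A$ be $\mathbb Q$ or $\mathbb R$. Suppose $L$ is not definite and is recognized in time $n^{1+o(1)}$ by a reliable network with weights in $\mathbb A$. Then*
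$$\limsup_{n\to\infty}\frac{\mathrm{size}^{\mathbb A}_L(n)}{\log_{1/\delta}n}=1 .$$
*For $L=L_k$ the limit exists.*

*Proof.* Corollary 3.3 gives the upper bound. If deleting the first letter changes membership for only finitely many words, then $L$ is definite. So Lemma 3.1 applies for infinitely many $n$. For $L_k$ it applies for every $n>2k$, with $av=10^{n-k-1}10^{k-1}$. ∎

## 4 The Components of the Simulation

Constants may depend on $\mathcal N$, $\epsilon$ and $\delta_0$, and $N$ is assumed large. Write $u_t=D(t)+V(t)\in\{0,1,2\}$ for the input symbol; the symbol $0$ is the *blank*. The *history* is
$$H_0=0,\qquad H_t=(H_{t-1}+2u_t+1)/6 .$$
It is a Cantor encoding of a stack that holds $u_1,\dots,u_t$, with $u_t$ on top.

### 4.1 Programs

A *program* has a finite control, finitely many variables in $[0,1]$, and inputs in $[0,1]$ that are renewed at each step. In each control state it tests an affine form in the variables and inputs. The form is promised to be either $\le0$ or $\ge1$. According to the outcome, the program changes state and assigns to every variable $\sigma$ of an affine form.

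Our programs have a constant number of states and variables. Only their coefficients depend on $N$. By rescaling, they can use variables in any bounded interval, and tests with any known positive gap. They can keep Cantor-encoded stacks, and so run any fixed Turing machine on integer parameters stored in the coefficients [SS95].

Represent each control state $q$ by a bit $y_q$. For the initial state, use one minus the sum of the other bits. One step is then computed by a circuit $F$ of $\sigma$-gates, of constant size and depth three:

1. The first layer computes the bits $y_q$, the test outcomes $o_q$, and all candidate values $v$.
2. The second computes $\sigma(v+y_q+o_q-2)$ or $\sigma(v+y_q-o_q-1)$, according to the outcome to which $v$ belongs.
3. The third adds these terms for each variable and control bit.

Thus the program evolves by $y(\tau+1)=F(y(\tau),\text{inputs})$, starting from $y(0)=0\in[0,1]^p$.

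### 4.2 Registers

Let $d$ be a constant and $m\ge d$. Put
$$Q=6m^{2d},\quad \lambda=\frac1{4dQ^{d+1}},\quad a_j=(1,j,\dots,j^{d-1})^{\mathsf T},\quad e(u)=(3m+u)(1,Q,\dots,Q^{d-1})^{\mathsf T}.$$

A *register* has storage neurons $x_1,\dots,x_m$, a clearing neuron $\chi$, and writing neurons $w=(w_1,\dots,w_d)$. The surrounding network will ensure that $\chi\in\{0,1\}$, that each $w_i\in\{0\}\cup[\frac12,1]$, and that $w(t+1)=0$ unless $\chi(t)=1$. The *content* $R$ of the register, and the update of a surviving storage neuron, are
$$R=\frac1\lambda\sum_ja_jx_j+\frac w8,\qquad x_j^+=\sigma\big(\lambda\langle a_j,\,e(u)+\lambda R\rangle-\chi\big).$$
The argument of $\sigma$ is affine in the neurons and the input lines, as required.

Let $S$ be the set of storage neurons that survive at time $t+1$, and let $M=\sum_{j\in S}a_ja_j^{\mathsf T}$. Then
$$R(t+1)=\begin{cases}Me(u_t)+\lambda MR(t)&\text{if }\chi(t)=0,\\ w(t+1)/8&\text{if }\chi(t)=1,\end{cases}\tag{1}$$
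and all coordinates of $R$ stay in $[0,Q^d]$. Indeed, assume this bound at time $t$. Then $\lambda\langle a_j,e(u)+\lambda R\rangle\in[0,1]$, which gives (1). The entries of $(3m+u)M$ are nonnegative integers below $Q$, so $Me(u)$ has integer coordinates below $Q^d$. Finally, the coordinates of $\lambda MR(t)$ lie in $[0,\frac14]$.

The register *fails* at a given time if fewer than $d$ of its storage neurons survive. This has probability at most
$$\pi=m^d\delta^{m-d}.$$
A time $t$ is a *break* if $t=1$, if $\chi(t-1)=1$, or if the register fails at $t$. If $t^\circ\le t$ is the last break, the *age* at time $t$ is $t-t^\circ$. The register is *valid* if $w(t^\circ)$ has no zero coordinate.

**Lemma 4.1** Given $R(t)$, a program can find the age and the symbols $u_{t^\circ},\dots,u_{t-1}$, and decide validity. If the register is valid, it can recover $w(t^\circ)$ exactly. It works backwards in time, using $m^{O(1)}$ steps for each of the times $t,t-1,\dots,t^\circ$.

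*Proof.* By (1), the fractional parts of $R(t)$ lie in $[0,\frac14]$. The vector $I=\lfloor R(t)\rfloor$ can therefore be found by repeated subtraction, using tests with a gap.

If $t>1$ and $\chi(t-1)=0$, the base-$Q$ digits of $I$ are the entries of $(3m+u_{t-1})M$. The lowest digit of $I_1$ is $(3m+u_{t-1})|S|$. Since $u_{t-1}|S|<3m$, its integer quotient by $3m$ is $k=|S|$. In the remaining cases $I=0$ and this quotient is $k=0$.

So $t$ is a break exactly when $k<d$. If $0<k<d$, the register is invalid. If $k=0$, then $R(t)=w(t)/8$, and each coordinate is either $0$ or at least $\frac1{16}$. This decides validity and gives $w(t)$.

If $k\ge d$, the digits determine $u_{t-1}$ and $M$. Any $d$ of the vectors $a_j$ are independent, so $M$ is positive definite, and
$$R(t-1)=\lambda^{-1}\big(M^{-1}R(t)-e(u_{t-1})\big).$$

It remains to apply $M^{-1}$ exactly to a real vector, using a constant number of coefficients. Compute the adjugate and the determinant of $M$ digitally; note that $1\le\det M\le Q^d$. To multiply a real variable by an integer, use repeated addition. To divide by $\det M$, multiply by the fixed coefficient $1/(Q^d)!$, and then by every positive integer up to $Q^d$ other than $\det M$. The number of steps and all intermediate magnitudes are $m^{O(1)}$. Now repeat with $R(t-1)$. ∎

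### 4.3 Circuits That Are Correct or Silent

Let $B=\lfloor N^{0.3}\rfloor$ and $\eta=1/(8B)$. A neuron, or a sum of neurons, *carries* $v\in[0,1]$ if its value is either $\frac12+\eta v$ or $0$. It is *present* in the first case and *absent* in the second.

We use three layered circuits. Whatever faults occur, each output carries the right value.

**Restoration (two layers).** Let $\Sigma$ be a sum of terms that carry $v$, of which $k^*\le B$ are present. Then $4\Sigma\in[2k^*,2k^*+\frac12]$. For $k=1,\dots,B$, use
$$s=\sigma(\Sigma/B),\qquad A_k=\sigma(4\Sigma-2k+1),\qquad A'_k=\sigma(2k+2-4\Sigma),$$
$$r_k=\sigma\big(Bs/k-B(2-A_k-A'_k)\big).$$
Before faults, $A_k$ and $A_k'$ are the indicators of $k^*\ge k$ and $k^*\le k$. Hence only $r_{k^*}$ can be nonzero, and $\sum_kr_k$ carries $v$. This sum is absent if $k^*=0$. Otherwise it is present whenever the four neurons $s,A_{k^*},A'_{k^*},r_{k^*}$ survive.

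**Evaluation (three layers).** Let $z_1,\dots,z_r$ carry $v_1,\dots,v_r$, where $r$ is constant, so that $r\eta\le\frac14$. We wish to carry $\sigma(\ell)$, where $\ell$ is affine in the $v_i$. Regard $\ell$ as an affine form in the $z_i$, through $v_i=(z_i-\frac12)/\eta$. Choose a rational $\xi>0$ with $\xi(|\ell|+1)\le\frac14$ for all $v\in[0,1]^r$. The three layers are
$$\nu=\sigma\Big(4\sum_iz_i-2r+1\Big),\qquad \phi=\sigma(1-\xi\ell),\qquad\phi'=\sigma(1-\xi(\ell-1));$$
$$\nu'=\sigma\big(2(\nu+\phi+\phi')-4\big),\qquad o=\sigma\big(\tfrac12+\eta(\phi'-\phi)/\xi\big);$$
$$\mathrm{out}=\sigma(o+\nu'-1).$$

The neuron $\nu$ is binary, and it equals $1$ only if all inputs are present. In that case, before faults, $\phi,\phi'\in[\frac34,1]$ and $\phi'-\phi=\xi\sigma(\ell)$. So $\nu'$ is binary, and it equals $1$ only if $\nu=1$ and both $\phi$ and $\phi'$ survived. The output therefore carries $\sigma(\ell)$. It is absent if some input is absent. Otherwise it is present whenever the six neurons survive.

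**Windows ($r$ layers, $r$ constant).** With $\psi_0=\frac12$, let
$$\psi_i^+=\sigma\big(2\psi_{i-1}-\tfrac12+\eta\,2^{i-r}6^{i-r-1}(2u+1)\big),\qquad i=1,\dots,r .$$
A zero anywhere in this chain propagates to its end. By induction along the chain, for $t\ge r$ the value $\psi_r(t+1)$ carries $H_t-6^{-r}H_{t-r}$. This number encodes the last $r$ input symbols. It is present if each neuron survives when its turn comes. For $t<r$ the output is absent.

### 4.4 The Processor

Take a constant number $K$ of registers and a program with state in $[0,1]^p$. We run the program at one step per 11 time units. Put $\theta=6^{-11}$.

**Lanes.** The state is held in neurons $X_{i,b,l}$, for $i\le p$ and $b,l\le B$. There is one further neuron $z$, the *starter*. *Column $b$ is live* if for every $i$ some $X_{i,b,l}$ is present.

For each pair $(b,l)$ there is a separate circuit, called a *lane*. When it processes the state held at time $t$, its layer $j$ is used at time $t+j$.

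- Layers 1 and 2 restore the $p$ sums $z/2+\sum_{l'}X_{i,l,l'}$. Thus the lane reads column $l$.
- Layer 2 also has neurons carrying the inputs of the program. These are the coordinates of $R(t+1)/Q^d$, for all $K$ registers, and $\omega_t=H_t-\theta H_{t-11}$. The last is copied from a window in layers $-9,\dots,1$.
- Layers 3 to 11 evaluate the three layers of $F$, each gate reading the whole preceding layer of $F$. The outputs are $X_{1,b,l},\dots,X_{p,b,l}$.

**Interface.** The program has a binary command variable for each register and for each answer. Setting one of them to $1$ for one step is an *order*. We require the program to wait four steps before each order. It also has $d-1$ designated variables, which are the ones to be written. The interface is one more layered circuit.

- Layers 1 and 2 restore the variables from column 1.
- Layer 3 copies the designated variables. It also contains the clearing neurons and YES and NO. Each of these has the form $\sigma((v-\frac12)/\eta)$, where $v$ carries the corresponding command variable.
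- Layer 4 contains the writing neurons. For each register, the first $d-1$ have the form $\sigma(\text{copy}+\chi-1)$. The last is the end of a window in layers $-9,\dots,4$, with $\chi-1$ added to its argument. It carries $H_{t+3}-6^{-14}H_{t-11}$.

Consequently, a write order in the state at time $t$ either does nothing or causes a break at time $t+4$. In the latter case every writing neuron is correct or zero. The assumptions of Section 4.2 are met.

**Restarting.** The *monitored* neurons are $s,r_k,\nu,\nu'$ and out, in all the circuits above, together with the clearing neurons. Each is either $0$ or at least $1/(2B)$. The starter is updated by
$$z^+=\sigma\Big(1-z-2B\sum\text{monitored neurons}\Big).$$
It is binary, and it turns on only after it and all monitored neurons have been zero.

Count $z$ and the $X$'s as layer 0, which is also layer 11. A monitored neuron can be nonzero only if $z$ or a monitored neuron, in the preceding layer, was nonzero one time unit earlier. So activity among these neurons is confined to one layer at a time, and all $X$'s vanish when $z=1$.

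A *run* begins at a time $t_0$ with $z(t_0)=1$. The term $z/2$ then presents $y(0)=0$ in every column, and we regard all columns as live. Put $t_\tau=t_0+11\tau$. The run is *alive* at step $\tau$ if some column is live at $t_\tau$, and only then does it have a step $\tau+1$. It *crashes* when $z$ and all monitored neurons first vanish.

A run that is not alive at step $\tau$ crashes by time $t_\tau+4$. No order takes effect after the crash. A new run begins as soon as $z$ survives. Runs with $t_0<11$ have absent windows and end without giving orders, and we disregard them.

By Section 4.3, at every step $\tau\ge1$ of a run, each $X_{i,b,l}$ carries $y_i(\tau)$. Here $y(\tau+1)$ is computed by $F$ from $y(\tau)$, the contents at time $t_\tau+1$, and $\omega_{t_\tau}$. Thus a run executes the program exactly for as long as it lasts.

Say that a run *stumbles* at $t_\tau$ if at least $B/2$ columns are live at step $\tau$ and fewer are live at step $\tau+1$. A run that crashes has stumbled between its beginning and its crash.

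Call an order at step $\tau$ *perfect* if it is carried out in full and, in the case of a write, the register does not fail at times $t_\tau+5,\dots,t_\tau+12$.

**Lemma 4.2** There is a constant $\gamma\in(0,1]$ such that the following hold for all $\delta\le\delta_0$.

1. Conditionally on the earlier course of the runs, a stumble at a given time has probability at most $\rho=\delta^{\gamma B^2/5}$.
2. Conditionally on the outcomes of the earlier orders, an order is imperfect with probability at most $\delta^\gamma$.

*Proof.* For every constant $c$ there is $\gamma>0$ with $1-(1-\delta)^c\le\delta^\gamma$ on $(0,\delta_0]$. Indeed, the ratio $\log(1-(1-\delta)^c)/\log\delta$ is positive and continuous there, and it tends to $1$ at $0$.

The faults that affect the processing of the state at time $t$ are those of layer $j$ at time $t+j$. They are independent of the state at time $t$ and of the earlier course of the runs. This includes the window layers with $j\le0$, whose faults have so far influenced only their own chain.

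A lane that reads a live column has all its outputs present if a constant number of specified neurons survive. This has probability at least $1-\delta^\gamma$, independently for different lanes. If $B/2$ columns are live, each column is therefore dead at the next step with probability at most $\delta^{\gamma B/2}$, independently. A stumble has probability at most $2^B\delta^{\gamma B^2/4}\le\rho$.

Because of the waiting steps, an order at step $\tau$ is already determined at step $\tau-1$, and so are the outcomes of all earlier orders. Let $l$ be the first live column at step $\tau-1$. The order is perfect if lane $(1,l)$ works, the interface then works, and, for a write, the first $d$ storage neurons survive for eight time units. Again this asks for a constant number of survivals, each specified before it occurs. ∎

## 5 The Proof of Theorem 2

Fix an integer $K\ge\max(3,2/\epsilon)$. The processor and the interface have $O(B^3)=O(N^{0.9})$ neurons. Divide the others equally among the $K$ registers, leaving any remainder idle. Then $m=N/K-O(N^{0.9})$.

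### 5.1 The Program

Let $\Pi$ be a fixed program that starts from a history $H_t$ with $t>n$. It removes the blanks, reverses the stack, and simulates $\mathcal N$ on the resulting word. It halts with the answer of $\mathcal N$ in $O(T+t)$ steps.

Let $Y$ consist of the state of $\Pi$ and a flag saying whether $\Pi$ has been started. The designated variables are $Y$ and a variable $h$. This fixes $d$.

After the recovery described below, the program maintains $h=H_{t_\tau-11}$ at step $\tau$. It does so by including the assignment $h\leftarrow\theta h+\omega$ in every instruction. A complete write with break time $t^\circ$ therefore stores $Y$ and, with the help of its last coordinate, $H_{t^\circ-1}$.

**Recovery.** In its first step the program copies the contents $R(t_0+1)$ of all the registers. It decodes them by Lemma 4.1 and notes which are invalid. From a valid register it obtains $Y$, the history $H_{t^\circ-1}$, and the symbols $u_{t^\circ},\dots,u_{t_0}$. From these it forms $g=H_{t_0}$. If no register is valid, it assumes that $\Pi$ has not been started and that the last break of register 1 was at time $1$.

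The input continues to arrive meanwhile. To account for it, the first step also sets $h=0$ and $\kappa=1$. Each later step performs $h\leftarrow\theta h+\omega$ and $\kappa\leftarrow\theta\kappa$. Once $g$ is available, we have
$$H_{t_\tau-11}=h+\kappa g .\tag{2}$$
Now, while $\kappa<1$, replace the update of $\kappa$ by
$$\kappa\leftarrow\kappa/\theta,\qquad g\leftarrow\theta^2g .$$
This preserves (2). The test has a gap, since $\kappa$ is a power of $\theta$. When $\kappa=1$, perform $h\leftarrow\theta(h+g)+\omega$. The history is now up to date, and the length of the recovery has grown by only a constant factor.

**Rounds.** After recovery the program repeats the following *round*. The parameter $\Lambda=N^{O(1)}$ is chosen below.

1. If $\Pi$ has not been started and the top symbol of $h$ is blank, start $\Pi$ on $h$.
2. If $\Pi$ has been started, run it for $\Lambda$ steps or until it halts.
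3. Make a *pass*:
   - If $\Pi$ has halted, order its answer $N^2$ times.
   - Take the registers one at a time. Order a write to the current register until the write is *verified*. In the first pass of a run, begin with the registers that were found invalid.

To verify an order given at step $\tau$, the program copies the content at time $t_{\tau+1}+1=t_\tau+12$. It decodes at most eight time units backwards, and checks that the register is valid and has age $8$. A verified write was complete. A perfect write is verified, if the run lasts long enough.

### 5.2 The Exceptional Events

Suppose that $z$ never forgets $N^2$ times in succession, and that no $N^2$ successive orders are imperfect. By Lemma 4.1 we can then choose $\Lambda\ge N$, polynomial in $N$, and a constant $C_1$, with these properties:

- A crash is followed by a new run within time $\Lambda$.
- A pass ends, or its run crashes, within time $\Lambda$.
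- A recovery from registers of age at most $A$ ends, or its run crashes, within time $\Lambda(A+1)$.
- A round ends, or its run crashes, within time $C_1\Lambda$.

The choice is not circular, since the first three operations do not involve $\Lambda$. Put
$$J=\lceil\sqrt N\rceil,\qquad W=\Lambda^{3J+3}=2^{O(\sqrt N\log N)},\qquad T'=C(T+W),$$
where $C$ is a large constant. Then $T'\le CT+2^{N^{0.6}}$ for large $N$.

We exclude the following events up to time $T'$. Their bounds follow from Lemma 4.2 and the independence of register failures, by union bounds and, for (e), Markov's inequality.

| | Event | Probability at most |
|---|---|---|
| (a) | $z$ forgets $N^2$ times in succession, or $N^2$ successive orders are imperfect | $2T'\delta^{\gamma N^2}$ |
| (b) | $J$ stumbles occur in an interval of length $W$ | $T'(2W\rho)^J$ |
| (c) | $K-1$ different registers fail in an interval of length $W$ | $T'K(2W\pi)^{K-1}$ |
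| (d) | A stumble or a register failure occurs by time $\Lambda^3$ | $\Lambda^3(\rho+K\pi)$ |
| (e) | More than $T'/(4W)$ stumbles occur | $4W\rho$ |

We have $\rho=\delta^{\Omega(N^{0.6})}$, $\pi=\delta^{(1/K-o(1))N}$ and $T'\le T2^{o(N)}$, uniformly for $\delta\le\delta_0$. So (a) and (b) have probability at most $T\delta^{\Omega(N^{1.1})}$, and (c) has probability at most $T\delta^{(1-1/K-o(1))N}$. These three together contribute at most $T\delta^{(1-\epsilon)N}$. Events (d) and (e) contribute at most $\delta^{\sqrt N}$.

Assume from now on that none of the five events occurs.

### 5.3 Correctness and Running Time

Let $c_1<c_2<\cdots$ be the times at which a run that is still alive completes a round. Let $s_i$ be the time at which the corresponding pass began.

By (a) and (d), the first run finds that every register had its last break at time $1$. Its assumption during recovery is therefore correct, and it completes a round by time $\Lambda^3\le W$.

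**Lemma 5.1** If $s_i+W\le T'$, then $c_{i+1}\le s_i+W$, and every recovery between $c_i$ and $c_{i+1}$ finds a valid register.

*Proof.* Consider times $t\in[c_i,s_i+W]$ before the next completed round. Call a register *spoiled* if it is invalid at $t$ although it has not failed during $[s_i,t]$. We claim that at most one register is spoiled at any time.

None is spoiled at $c_i$, since the last order to each register was verified. A register can become spoiled only through an order addressed to it, and it is not spoiled after a verified write. Hence, in the round following $c_i$, only the register currently addressed can be spoiled.

Suppose a new run begins with at most one spoiled register. No earlier order is still pending. The registers found invalid are the spoiled one, if there is one, and some registers that have failed. The latter cannot become spoiled, by definition. So no further register becomes spoiled while the pass treats this group. When it leaves the group, none is spoiled. After that, only the register currently addressed can be spoiled. This proves the claim.

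By (c), at most $K-2$ registers fail during $[s_i,s_i+W]$. So some register is valid at every time under consideration.

For the time bound, note that every register had a break after $s_i$. Its age at time $t$ is thus at most $t-s_i$. The first crash or completion after $c_i$ occurs by time $s_i+\Lambda^3$. After a crash at time $s_i+a$, the next crash or completion occurs by time
$$s_i+a+\Lambda+\Lambda(a+\Lambda+2)+C_1\Lambda\ \le\ s_i+\Lambda^3a .$$
Until a round is completed, the $r$-th of these events therefore occurs by time $s_i+\Lambda^{3r}$. If the first $J+1$ were all crashes, the interval $[s_i,s_i+W]$ would contain $J$ entire runs, and hence $J$ stumbles. This is excluded by (b). ∎

It follows by induction on time that all promises in the program's tests hold, and that every recovery obtains the true history. Every valid register holds a true history and, if its flag is set, a state of $\Pi$ started on a true history. In particular, any answer given is correct and comes after the input has ended.

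It remains to bound the time. Successive completions are at most $W$ apart. Any round that begins after time $n+11$ sees a blank on top of $h$. So by time $n+3W$ a round is completed in which $\Pi$ has been started. That computation of $\Pi$ has length at most $C_2(T+W)$, for a constant $C_2$.

From then on, every valid register holds a state of this same computation, at least as late as the state written in the last completed pass. Each completed round therefore gains at least $\Lambda$ steps of $\Pi$ over the preceding one, or reaches the halting state. At most $C_2(T+W)/\Lambda+1$ further rounds are needed.

An interval between completions has length at most $C_1\Lambda$ if it contains no crash, and at most $W$ otherwise. By (e), at most $T'/(4W)$ of these intervals contain a crash. A round in which $\Pi$ has halted is thus completed by time
$$n+3W+C_1C_2(T+W)+C_1\Lambda+T'/4 .$$
Since $n\le T$, this is at most $T'/2$ when $C$ is large. In particular, Lemma 5.1 applies throughout.

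The pass of this last round orders the answer $N^2$ times, and by (a) one of these orders is perfect. Finally, all the weights we introduced are rational if those of $\mathcal N$ are, and none depends on $\delta$ or $T$. Theorem 2 is proved. ∎

## 6 Addendum and Open Problems

Our construction uses the exact arithmetic of the model in an essential way. Its weights also grow in magnitude and in precision with $N$. We make no claim for networks that suffer continuous noise in addition to resets. It would be interesting to know whether the constant $1$ can be attained with weights from a fixed finite set.

For integer networks, we do not know whether the constant $4$ can be attained for every regular language.

A last question concerns the weakly connected networks of [Sie], in which connections fail rather than neurons. There the argument of Lemma 3.1 gives a lower bound of only about $\sqrt{\log_{1/\delta}T}$ neurons. We leave open whether $O(\sqrt{\log T})$ neurons suffice to simulate an arbitrary reliable network.

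## References

[BHT26] K. Bharti, T. Haug, and A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272, 2026.

[FMS22] O. Fawzi, A. Müller-Hermes, and A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. In *Proc. ITCS*, 2022. arXiv:2202.00119.

[HV99] C. N. Hadjicostis and G. C. Verghese. Fault-tolerant linear finite state machines. In *Proc. IEEE Int. Conf. on Electronics, Circuits and Systems*, volume 2, pages 1085–1088, 1999.

[LS79] B. W. Lampson and H. E. Sturgis. Crash recovery in a distributed data storage system. Technical report, Xerox PARC, 1979.

[MO98] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10:1071–1095, 1998.

[MS99] W. Maass and E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11:771–782, 1999.

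[Pip90] N. Pippenger. Developments in "The synthesis of reliable organisms from unreliable components". In *Proc. Symposia in Pure Mathematics*, volume 50, pages 311–324, 1990.

[PZ21] N. Polyanskii and Y. Zhang. Codes for the Z-channel. arXiv:2105.01427, 2021.

[RS60] I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 8:300–304, 1960.

[Sie] H. T. Siegelmann. On the computational power of faulty and asynchronous neural networks. Manuscript, Department of Computer Science, Bar-Ilan University.

[SS83] R. D. Schlichting and F. B. Schneider. Fail-stop processors: an approach to designing fault-tolerant computing systems. *ACM Trans. Computer Systems*, 1:222–238, 1983.

[SS95] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.*, 50:132–150, 1995.

[vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In C. E. Shannon and J. McCarthy, editors, *Automata Studies*. Princeton University Press, 1956.

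[ZTM+22] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887, 2022.
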